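# The Computational Threshold of Sparse Tensor Response Regression with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse low-rank tensor response regression can be fitted from a small fraction of the response entries, provided a good initial value is available. We determine how small this fraction can be when no such value is given. For responses of any order and coefficients of any fixed rank, we give a polynomial-time estimator that attains the oracle error rate, up to logarithms, whenever two explicit indices are polynomially large. When either index is polynomially small, we prove that no low-degree estimator does asymptotically better than zero. The main index is a Rényi moment whose order depends on the sparsity. It shows that missingness is not computationally equivalent to a smaller sample, and that the ambient dimension can matter polynomially. The algorithm searches for a dense hypergraph among the large observations, and the lower bound uses a new fractional moment argument. We also obtain the threshold for fused coefficients.

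## 1 Introduction

Longitudinal imaging and digital advertising both produce one tensor per subject. Only a small set of entries responds to the covariates, and many entries are never recorded. Zhou, Sun, Zhang and Li (2020) modeled such data by a regression whose coefficient tensor is low-rank, sparse and fused. Let there be $n$ subjects, modes of length $d$, factors with $s$ nonzero coordinates, noise level $\sigma$ and observation probability $p$. They obtained the error rate $\sigma\sqrt{s\log d/(np)}$ for an alternating algorithm started near the truth. They analyzed a spectral start for rank one and left higher ranks open. Their bounds suggest that missingness only replaces $n$ by $np$, and that $d$ matters only through its logarithm. In this article, we ask how much can be missing before the coefficient can no longer be found in polynomial time.

Three lines of research are related to this question. The first is tensor completion, where efficient methods for a noisy tensor of order $m$ use about $d^{m/2}$ entries (Barak and Moitra, 2016; Cai et al., 2019; Xia et al., 2021). These guarantees do not exploit sparsity. The second concerns sparse signals with complete data (Ma and Wu, 2015; Choo and d'Orsi, 2021; Luo and Zhang, 2022; Fu and Sohn, 2026; Tsirkas et al., 2026). Let $a$ be the squared signal-to-noise ratio of one nonzero entry. Replacing $n$ by $np$ in the complete-data threshold for signed factors gives
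$$
np\,a\approx\min\{1,(d/s^2)^{m/2}\}. \tag{1}
$$
The left side is of the order of a Kullback–Leibler divergence, which also governs submatrix detection for a wide class of distributions (Brennan et al., 2019). The third line studies planted dense subgraphs. Bhaskara et al. (2010) introduced the log-density threshold and caterpillar algorithms. Dhawan et al. (2023) proved matching low-degree bounds for detection in hypergraphs. Schramm and Wein (2022) and Sohn and Wein (2025) developed low-degree bounds for estimation.

We determine the threshold up to a factor $d^{o(1)}$, with hardness understood in the low-degree sense. It can differ polynomially from (1). Write $s=d^\gamma$. The following are three consequences for selecting the active coordinates.

* With bounded covariates and constant $a$, the threshold is $np\approx\min\{1,(d/s^2)^{m-1}\}$. For $m\ge3$ and $\gamma>1/2$, this improves on (1). For $\gamma\le1/2$, a typical entry must be seen about once across the subjects.
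* With binary covariates, $\gamma\le1/2$, and $np$ a small negative power of $d$, the critical signal is $a=2\gamma^{-1}(1-\gamma)^2\log\{1/(np)\}$. Rule (1) would require $a\approx 1/(np)$.
* With Gaussian covariates, constant $a$ and $\gamma\le1/2$, a polynomially small $np$ can be tolerated exactly when $a>(1-\gamma)^2/\gamma$.

The proofs face two difficulties. First, several components of unequal size overlap, so the large observations do not form a homogeneous planted subgraph. We add a peeling step to the caterpillar method to handle this. Second, the second moment of the likelihood ratio is dominated by configurations that almost never occur. We expand an estimator around the most likely labeling of each configuration, which replaces the second moment by a moment of any order between one and two.

We use the following notation. Let $[d]=\{1,\dots,d\}$, and let $\circ$ denote the outer product. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_r(\cdot)$ is the $r$th singular value. We write $A\lesssim B$ if $A\le(\log d)^CB$ for a constant $C$ and all large $d$.

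Section 2 gives the model, Section 3 the algorithm, Section 4 the theory, and Section 5 explicit thresholds. The proofs are in the Supplementary Materials.

## 2 Model

We count time among the $m\ge2$ response modes, and let every mode have length $d$. The coefficient $\mathcal B$ has a fiber $B_\omega\in\mathbb R^q$ at each $\omega\in[d]^m$. For fixed covariates $x_i\in\mathbb R^q$,
$$
Y_{i,\omega}=B_\omega^\top x_i+E_{i,\omega},\qquad 
\mathcal B=\sum_{k=1}^r u_{k,1}\circ\cdots\circ u_{k,m}\circ b_k,
$$
where the errors are independent $N(0,\sigma^2)$. We call a pair $e=(i,\omega)$ a *slot*. Each slot is observed independently with probability $p$. Set $Z_e=Y_{i,\omega}$ if it is observed, and $Z_e=*$ otherwise. The active set $S_j$ is the union of the supports of $u_{1,j},\dots,u_{r,j}$.

The factors are scaled to have nonzero coordinates of order one. The parameter $\theta$ is the size of a typical nonzero fiber, as specified in Assumption 1. Put $a=\theta^2/\sigma^2$ and $K_\lambda=\max\{1,d(s/d)^\lambda\}$. Define
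$$
\Psi=\min_{\|v\|=1}\ \min_{1\le\lambda\le2}\ K_\lambda^{m-1}\,p\sum_{i=1}^n\exp\Big\{\frac{\lambda(\lambda-1)}2\,a\,(v^\top x_i)^2\Big\},
$$
$$
\Gamma=\max\{a^2\Psi,\ np\,a\,K_2^{m/2}\},\qquad \Lambda=np\,a\,s^{m/2}.
$$
The exponential in $\Psi$ is the $\lambda$th moment of the likelihood ratio of one observation. The index $\Gamma$ governs selection, and its second term corresponds to (1). The index $\Lambda$ governs completion once the active sets are known. We note that
$$
npK_2^{m-1}\le\Psi\le np\,s^{m-1}. \tag{2}
$$

Throughout, $d\to\infty$, $n\le d^{O(1)}$ and $s=d^{\gamma+o(1)}$. The numbers $m,q,r$, $\gamma\in(0,1)$, $\epsilon\in(0,1)$ and $\mu\ge2$ are fixed. The scalar parameters are treated as known.

## 3 Estimation

We first define four operations.

**Splitting.** We turn the data into $J=2\lceil\log^2d\rceil+5$ independent copies, each with observation probability $p'=p/J$. Copy $h$ has noise variance $\sigma^2/\alpha_h$. Here $\alpha_1=1-1/\log d$, the other $\alpha_h$ are equal, and $\sum_h\alpha_h=1$. This is the cloning device of Brennan et al. (2018); see Section S1.

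**Scanning.** Take a copy with noise level $\sigma'$, a set $I$ of subjects, and a level $z$. An observed slot is *marked* if $i\in I$ and $|Z_e|>z\sigma'$. Given a mode $j$ and sets $R_{j'}\subseteq[d]$ for $j'\ne j$, let $N_l$ count the marked slots with $\omega_j=l$ and all $\omega_{j'}\in R_{j'}$. Let $M$ be the mean of $N_l$ when $\mathcal B=0$. The scan returns
$$
\{l:\ N_l>M+\sqrt M\log d+\log^2d\}.
$$

**Link graphs.** Choose two modes $j,j'$, and fix the indices in a subset of the other modes. Join $l$ to $l'$ if some marked slot has these fixed indices and $(\omega_j,\omega_{j'})=(l,l')$.

**Denoising.** Let $\Sigma=n^{-1}\sum_ix_ix_i^\top$. Each copy gives the unbiased estimate
$$
\tilde B_\omega=(np')^{-1}\sum_{i:\,Z_{i,\omega}\ne *}Z_{i,\omega}\Sigma^{-1}x_i .
$$
Let $V=\sigma^2(\log d)^C/(np)$, with $C$ a sufficiently large constant. To denoise a linear image of $\mathcal B$, compute the same image of $\tilde{\mathcal B}$ in $\lceil\log^2d\rceil$ copies and take coordinatewise medians. Then set to zero the medians of absolute value at most $2\sqrt V$.

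Call the problem *linear* if $np\,aK_2^{m/2}\ge d^{\epsilon/20}$. Fix a prime $T\ge80/\epsilon$. Let $\mathcal I$ consist of the sets of $n_0$ subjects with the largest $|v^\top x_i|$, where $n_0\in[n]$ and $v$ ranges over a $1/d$-net of the unit sphere.

**Algorithm 1 (selection and estimation).** Each step uses new copies. In a linear problem, skip steps 1 and 2 and start with $\hat S_j=[d]$.

1. Use the first copy. For every $I\in\mathcal I$ and integer $1\le z\le\log d$, scan each mode with all $R_{j'}=[d]$. Also apply Algorithm 2 to every link graph, for every $\zeta\in\{1/T,\dots,(T-1)/T\}$. Collect all resulting subsets of mode $j$ in a list $\mathcal R_j$.
2. Take $I=[n]$ and $z=1$. Let $\hat S_j$ be the union of the scans of mode $j$ over all choices $R_{j'}\in\mathcal R_{j'}$.
3. If the problem is linear and $s^2\le d$, denoise $\mathcal B$ and let $P_j$ hold the top $r$ left singular vectors of the mode-$j$ unfolding. Otherwise, set two copies of $\tilde{\mathcal B}$ to zero outside $\prod_j\hat S_j$. Let $\hat A,\hat A'$ be their mode-$j$ unfoldings, and let $P_j$ hold the top $r$ left singular vectors of $\hat A\hat A'^\top$.
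4. Denoise the mode-$j$ unfolding $M_j$ of $\mathcal B\times_{j'\ne j}P_{j'}^\top$. Let $\hat P_j$ hold the top $r$ left singular vectors of the result. In a linear problem, reset $\hat S_j$ to the set of its nonzero rows.
5. Output the sets $\hat S_j$ and $\hat{\mathcal B}=\tilde{\mathcal B}\times_1\hat P_1\hat P_1^\top\cdots\times_m\hat P_m\hat P_m^\top$.

Steps 3 to 5 follow the usual unfolding and projection approach (Montanari and Sun, 2018; Xia et al., 2021). The gain over (1) comes from steps 1 and 2. As in Donoho and Jin (2004), the useful level $z$ can lie well above the signal itself.

**Algorithm 2 (caterpillars with peeling).** The input is $\zeta$ and a bipartite graph with neighborhoods $N(\cdot)$. Let $\kappa_t\in[0,1)$ be the fractional part of $-t\zeta$.

1. Assign the vertices independently and uniformly to groups $V_0,\dots,V_{T+1}$. Let $\mathcal L_0$ list the singletons of $V_0$ on the left side.
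2. For $t=1,\dots,T-1$, do the following.
   * If $\kappa_{t-1}<\zeta$, form the sets $N(W)\cap V_t$ for $W\in\mathcal L_{t-1}$. Otherwise, form the sets $W\cap N(l)$ for $W\in\mathcal L_{t-1}$ and $l\in V_t$.
   * Start with $R^t=\emptyset$. While some new set $W$ has $|W\setminus R^t|>2d^{\kappa_t}$, add $W$ to $R^t$.
   * Let $\mathcal L_t$ list the new sets with $R^t$ removed.
3. Define $\mathrm{Test}_t(W)=\{l\in V_t:|N(l)\cap W|>|W|d^{-\zeta}+\log^2d\}$. For each $W\in\mathcal L_{T-1}\cup\{R^1,\dots,R^{T-1}\}$, output $W'=\mathrm{Test}_T(W)$ and $\mathrm{Test}_{T+1}(W')$.

The two set operations in step 2 are the backbone and hair steps of Bhaskara et al. (2010). Peeling prevents the active vertices from making the candidate sets too large. The total running time is $d^{O(1/\epsilon)}$ in the real arithmetic model.

## 4 Theory

**Assumption 1.** The following hold for all $k\in[r]$ and $j\in[m]$.

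(i) $\|u_{k,j}\|_0\le\mu s$ and $\|u_{k,j}\|_\infty\le\mu$. At least $s/\mu$ coordinates of $u_{k,j}$ have absolute value at least one. Also, $\theta/\mu\le\|b_k\|\le\mu\theta$.

(ii) $\|B_\omega\|\ge\theta\prod_j|u_{k,j,\omega_j}|$ for every $\omega$.

(iii) $\sigma_r(u_{1,j},\dots,u_{r,j})\ge\sqrt s/\mu$.

Part (i) is a form of the sparsity and $\mu$-mass conditions of Zhou et al. (2020). Part (ii) excludes cancellation between components. It holds if each $b_k$ is at distance at least $\theta$ from the span of the others. It also holds if the components have disjoint supports and $\|b_k\|\ge\theta$. Part (iii) does not require the factors to be nearly orthogonal.

For any fixed $\delta\in(0,1)$, an $s$-sparse rank-one coefficient with bounded mass and weight $w$ satisfies Assumption 1 with $\theta=(1-\delta)w/s^{m/2}$ and a suitable $\mu$. This small loss in $\theta$ is harmless. Multiplying $a$ by $1-\delta$ reduces $\Psi$ by at most a factor $d^{(m-1)\delta}$, as one sees by replacing $\lambda$ with $1+(1-\delta)(\lambda-1)$.

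**Assumption 2.** $\max_i\|x_i\|\le\mu\log d$, $\lambda_{\min}(\Sigma)\ge1/\mu$, and $a\le\mu\log^2d$.

The bound on $a$ includes the whole transition. By Jensen's inequality, $\Psi$ already equals its upper bound in (2) when $a$ is a large multiple of $\log d$.

**Assumption 3.** For a unit vector $v$, let $t_1(v)\ge\dots\ge t_n(v)$ be the ordered values of $\sqrt a\,|v^\top x_i|$. There are an integer $n'\in[nd^{-o(1)},n]$ and concave functions $\varphi_v$ such that $t_k(v)^2=\varphi_v(\log k)+o(\log d)$, uniformly in $v$ and $k\le n'$.

This holds for every design if $n=d^{o(1)}$ or $a\max_i\|x_i\|^2=o(\log d)$. It also holds for the binary and Gaussian designs of Section 5.

### 4.1 Guarantees above the threshold

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\Gamma\ge d^\epsilon$. With probability tending to one, Algorithm 1 satisfies*
$$
\{l:\max_k|u_{k,j,l}|\ge d^{-\epsilon/50}\}\subseteq\hat S_j\subseteq S_j,\qquad j\in[m].
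$$
*If also $\Lambda\ge d^\epsilon$, then with probability tending to one,*
$$
\|\hat{\mathcal B}-\mathcal B\|_F\lesssim\sigma\sqrt{s/(np)} .
$$

Up to logarithms, this is the error of an oracle that knows the supports and all factors but one. Thus $np$ is the effective sample size for the error rate, though not for the threshold. The theorem needs no initial value, applies to every fixed rank, and allows centered covariates.

### 4.2 Hardness below the threshold

Let $\pi=s/d$. Give the *vertices* $(j,l)\in[m]\times[d]$ independent labels $\tau_{j,l}$. Each label equals $1$ or $-1$ with probability $\pi/2$, and zero otherwise. Put $\tau_\omega=\prod_j\tau_{j,\omega_j}$ and
$$
B_\omega=\theta\tau_\omega v, \tag{3}
$$
where $v$ attains the minimum in $\Psi$. This rank-one coefficient satisfies Assumption 1 with probability tending to one. The targets are $X_{\rm sel}=1\{\tau_{1,1}\neq0\}$ and $X_{\rm est}=\tau_{(1,\dots,1)}$.

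A function $g(Z)$ has *degree* at most $D$ if it is a sum of square-integrable functions that each depend on at most $D$ slots. This is coordinate degree (Kunisky, 2024). It allows arbitrary transformations of single observations, and arbitrary dependence on the covariates. Define
$$
\mathrm{Corr}_D^2(X)=\sup_{\deg g\le D}\frac{(\mathbb E gX)^2}{\mathbb Eg^2\ \mathbb EX^2}.
$$
The smallest mean squared error at degree $D$ is $\{1-\mathrm{Corr}_D^2(X)\}\mathbb EX^2$.

**Theorem 2.** *Suppose Assumption 2 holds, $\mathcal B$ follows (3), and $D\le d^{\epsilon/(4m+8)}$.*

*(a) If $\Gamma\le d^{-\epsilon}$, then $\mathrm{Corr}_D(X_{\rm sel})\to0$ and $\mathrm{Corr}_D(X_{\rm est})\to0$.*

*(b) If $\Lambda\le d^{-\epsilon}$, then $\mathrm{Corr}_D(X_{\rm est})\to0$.*

In either case, by symmetry, every estimator whose entries have degree at most $D$ has risk at least $\{1-o(1)\}\mathbb E\|\mathcal B\|_F^2$. Theorems 1 and 2 therefore match at $\Gamma\approx1$ for selection, and at $\min(\Gamma,\Lambda)\approx1$ for estimation.

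Theorem 2 is unconditional, but it does not cover all polynomial-time algorithms. Part (b) needs particular care when the signs of some entries can be read reliably. Elimination over $\mathbb F_2$ completes noiseless rank-one tensors and is not a low-degree method (Gomez-Leos and López, 2024).

The main tool for part (a) holds for any noise distribution.

**Proposition 1.** *Suppose an observed slot $(i,\omega)$ has density $L_{i,\tau_\omega}$ with respect to a probability measure $P_0$, where $L_{i,0}=1$. Let $H_i=\max(1,L_{i,1},L_{i,-1})$ and $p,\pi\le1/2$. There is a constant $C_m$ such that, for any $\lambda\in[1,2]$ and $D\ge1$, if*
$$
\Delta:=C_mD^{m+2}K_\lambda^{m-1}\,p\sum_i\int H_i^\lambda\,dP_0\le\tfrac12,
$$
*then $\mathrm{Corr}_D^2(X)\le2\pi+2\Delta$ for both targets.*

For $\gamma<1/2$, the order $\lambda=1/(1-\gamma)$ gives $K_\lambda=d^{o(1)}$. This choice matches the caterpillar algorithm.

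### 4.3 Fusion

Suppose now that each $u_{k,j}$ has at most $\mu f$ constant pieces, where $f=d^{\gamma'+o(1)}\le s$ and $\gamma'>0$. Define $\Gamma_f$ and $\Lambda_f$ by substituting
$$
(d,s,p)\ \longmapsto\ \big(df/s,\ f,\ p(s/f)^m\big)
$$
in the formulas for $\Gamma$ and $\Lambda$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. If $\min(\Gamma_f,\Lambda_f)\ge d^\epsilon$, a polynomial-time estimator satisfies $\|\hat{\mathcal B}-\mathcal B\|_F\le d^{-c}\|\mathcal B\|_F$ with probability tending to one, for some $c>0$. If $\min(\Gamma_f,\Lambda_f)\le d^{-\epsilon}$, there is a rank-one prior, lying in this class with probability tending to one, under which $\mathrm{Corr}_D(X_{\rm est})\to0$ for $D\le d^{\epsilon/(4m+8)}$.*

## 5 Examples

**Bounded covariates and constant $a$.** Here $\Gamma$ is of order $npK_2^{m-1}$. For third-order responses, the thresholds on $np$ are as follows.

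| Sparsity | Rule (1) | Selection | Estimation |
|---|---|---|---|
| $s\le d^{1/2}$ | $1$ | $1$ | $1$ |
| $d^{1/2}\le s\le d^{4/5}$ | $d^{3/2}/s^3$ | $d^2/s^4$ | $d^2/s^4$ |
| $s\ge d^{4/5}$ | $d^{3/2}/s^3$ | $d^2/s^4$ | $s^{-3/2}$ |

The condition $np\gtrsim s^{-3/2}$ of Zhou et al. (2020) is thus the binding one only for $s\ge d^{4/5}$. As stated, their Proposition 1 permits $x_i=1$, $a=1$, $s=d^{1/3}$ and $np=s^{-1/4}$. This point is in the hard region, which is evidence that the proposition needs a further condition involving $d$.

**Binary covariates.** Let the $x_i$ be uniform on $\{\pm1\}^q$, with $n\to\infty$, $a=2\varsigma\log d$ and $np=d^{-\alpha}$. With probability tending to one, Assumption 3 holds with $n'=\lfloor 2^{-q-1}n\rfloor$ and constant $\varphi_v$. The selection threshold is
$$
\alpha^*=\min_{1\le\lambda\le2}\big[\varsigma\lambda(\lambda-1)+(m-1)\{1-\lambda(1-\gamma)\}_+\big].
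$$
If $\gamma\le1/2$ and $\varsigma\le(m-1)(1-\gamma)^2/(1+\gamma)$, the minimum is at $\lambda=1/(1-\gamma)$. Then $\alpha^*=\varsigma\gamma/(1-\gamma)^2$.

**Gaussian covariates.** Let $x_i\sim N(0,I_q)$, $n=d^\nu$ with $\nu>0$, and $a$ constant. Gaussian tail bounds, applied on a finite net of directions, give Assumption 3 with $\varphi_v(y)=2a(\log n-y)$. Now
$$
\alpha^*=\min_{1\le\lambda\le2}\big[\nu\{a\lambda(\lambda-1)-1\}_++(m-1)\{1-\lambda(1-\gamma)\}_+\big].
$$
For $\gamma\le1/2$, this is positive exactly when $a>(1-\gamma)^2/\gamma$. It is also nondecreasing in $\nu$. For the same expected number of recorded entries, using more subjects can turn a hard problem into an easy one.

## Supplementary Materials

### S1 Preliminaries

An event is *overwhelming* if it fails with probability $\exp\{-\Omega(\log^2d)\}$. Polynomially many such events can be intersected.

**Splitting.** Keep an observed slot with probability $\{1-(1-p')^J\}/p\le1$. If it is kept, assign it to the copies by $J$ independent Bernoulli$(p')$ variables, conditioned not to be all zero. The resulting masks are independent. To the $J$ repetitions of its value, add a centered Gaussian vector with covariance $\sigma^2\{\mathrm{diag}(1/\alpha_h)-\mathbf 1\mathbf 1^\top\}$. This matrix is positive semidefinite by Cauchy–Schwarz, and the resulting errors are independent. Every copy has $p'\gtrsim p$ and $\sigma'\lesssim\sigma$.

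**Scanning.** Fix the input sets. By Bernstein's inequality, it is overwhelming that the scan returns no index outside $S_j$. It is also overwhelming that it returns every $l$ with
$$
\mathbb EN_l-M\ge d^c(1+\sqrt M), \tag{4}
$$
for any fixed $c>0$. Every slot is at least as likely to be marked as it is when $\mathcal B=0$. For standard normal $\xi$, we have $P(|\xi+t|>1)-P(|\xi|>1)\ge c\min(1,t^2)$. Hence, when $I=[n]$ and $z=1$, Assumptions 1 and 2 give:
$$
\text{an entry with }\|B_\omega\|\ge\eta\theta\text{ contributes }\gtrsim np\,a\eta^2\text{ to }\mathbb EN_l-M. \tag{5}
$$

**Lemma 1.** *Under Assumption 3, for every unit $v$ there is $n_0\in[n]$ such that*
$$
n_0p\,K_\lambda^{m-1}\exp\{\lambda(\lambda-1)t_{n_0}(v)^2/2\}\ge d^{-o(1)}\Psi\quad\text{for all }\lambda\in[1,2]. \tag{6}
$$

*Proof.* Interpolate $\varphi_v$ linearly between the points $\log k$, and add $o(\log d)$ to make it nonnegative. For $c\ge0$,
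$$
\sum_ke^{ct_k^2}\le(1+\log n)(n/n')\max_{k\le n'}ke^{ct_k^2}.
$$
Therefore the function
$$
(\lambda,y)\mapsto\log(pK_\lambda^{m-1})+y+\lambda(\lambda-1)\varphi_v(y)/2
$$
on $[1,2]\times[0,\log n']$ has min–max value at least $\log\Psi-o(\log d)$. It is continuous, convex in $\lambda$ and concave in $y$. By the minimax theorem, a single $y$ attains this bound for all $\lambda$. Take $n_0=\lfloor e^y\rfloor$. Since $t_k$ is nonincreasing, $\varphi_v(y)\le t_{n_0}^2+o(\log d)$. ∎

### S2 Analysis of Algorithm 2

**Lemma 2.** *Consider a bipartite graph with $d$ vertices on each side and independent edges. Let $H\subseteq S$ be vertex sets, where $|S|=O(s)$ and $H$ has $\gtrsim s$ vertices on each side. Fix $\delta>0$. Suppose edges with an endpoint outside $S$ have probability at most $d^{-\zeta-\delta}$, and edges within $H$ have probability at least $d^\delta s^{-\zeta}$. Then it is overwhelming that, on each side, Algorithm 2 outputs a subset of $S$ containing $\gtrsim s$ vertices of $H$.*

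*Proof.* It is overwhelming that each group has $\gtrsim s$ vertices of $H$ on each side. Condition on such groups. Round $t$ examines only edges between $V_t$ and earlier groups, and these are independent of the previous rounds. Since $T$ is prime, $1/T\le\kappa_t\le1-1/T$ for $1\le t<T$. Also $\kappa_{T-1}=\zeta$. The concentration statements below all follow from Chernoff bounds and are overwhelming.

Members of $\mathcal L_{t-1}$ have size at most $2d^{\kappa_{t-1}}$. Under either operation, the expected number of vertices outside $S$ in a new set is therefore at most $2d^{\kappa_t-\delta}$. So every new set has at most $d^{\kappa_t}$ such vertices. At least half of each addition to $R^t$ thus lies in $S$, and $|R^t|\le2|S|$.

We prove by induction that one of the following holds after round $t$.

(A) Some $R^{t'}$ with $t'\le t$ contains $\gtrsim s$ vertices of $H$.

(B) There are disjoint subsets of $H$ with total size $\gtrsim s$. Each has size in $[s^{\kappa_t}/2,\,2s^{\kappa_t}]$ and lies in a member of $\mathcal L_t$.

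The singletons give (B) for $t=0$. Suppose (B) holds at $t-1$.

If $\kappa_{t-1}<\zeta$, process its sets $U$ one at a time. Continue while at least half of the vertices of $H\cap V_t$ on the opposite side are unused. The expected number of unused vertices adjacent to $U$ is
$$
\gtrsim s\min(1,d^\delta s^{\kappa_{t-1}-\zeta})=\min(s,d^\delta s^{\kappa_t}).
$$
This exceeds $s^{\kappa_t}$ by a power of $d$, so we can reserve $\lceil s^{\kappa_t}\rceil$ of these neighbors. Different sets $U$ use different edges. We need $O(s^{1-\kappa_t})$ sets and have $\gtrsim s^{1-\kappa_{t-1}}$, so the reserved sets reach total size $\gtrsim s$.

If $\kappa_{t-1}\ge\zeta$, treat each $U$ separately. Go through the vertices $l\in H\cap V_t$ on the opposite side while at least half of $U$ is unused. Each $l$ has at least $d^\delta s^{\kappa_t}/4$ unused neighbors in $U$ in expectation, and we reserve $\lceil s^{\kappa_t}\rceil$ of them. Only $O(s^\zeta)$ vertices $l$ are needed. Again the total size is $\gtrsim s$.

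In both cases, every reserved set lies in a new set of round $t$. If $R^t$ contains a quarter of the reserved vertices, (A) holds. Otherwise, discard the reserved sets that have more than half of their vertices in $R^t$, and remove $R^t$ from the rest. At least a quarter of the reserved vertices remain, which gives (B).

Finally, let $W$ be the set in (A), or a member of $\mathcal L_{T-1}$ containing a set from (B). Consider a vertex of $H\cap V_T$ opposite to $W$. In the first case, its expected degree into $W$ is $\gtrsim d^\delta s^{1-\zeta}$, and the test threshold is $O(s^{1-\zeta})$. In the second case, its expected degree is at least $d^\delta/2$, and the threshold is at most $2+\log^2d$. All these vertices therefore pass.

A vertex outside $S$ has expected degree at most $|W|d^{-\zeta-\delta}$, and does not pass. Thus $W'$ has the required property on its side. Applying the argument of the first case to $W'$ handles the other side. ∎

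### S3 Proof of Theorem 1

Parts 1 and 2 concern problems that are not linear. For these, $a^2\Psi\ge d^\epsilon$.

**Part 1: the candidate lists.** Fix a component $k$. Partition $\{l:|u_{k,j,l}|\ge1\}$ by rounding all $r$ factors to precision $\log^{-3}d$, and let $H_j$ be the largest class. Then $|H_j|\gtrsim s$. On the box $\prod_jH_j$, all fibers have norm at least $\theta$ and lie within $O(\theta\log^{-3}d)$ of each other. We show that it is overwhelming that
$$
\text{each }\mathcal R_j\text{ contains a set }R_j\subseteq S_j\text{ with }|R_j\cap H_j|\gtrsim s. \tag{7}
$$

Suppose first that $np\,a^2K_2^{m-1}\ge d^{\epsilon/2}$. Since the problem is not linear, $K_2=s^2/d>1$. Scan with $I=[n]$, $z=1$ and all $R_{j'}=[d]$. Then $1+M\lesssim npd^{m-1}$. By (5), each $l\in H_j$ has excess $\gtrsim np\,as^{m-1}$. Thus (4) holds, and (7) follows.

Now suppose that $np\,a^2K_2^{m-1}<d^{\epsilon/2}$, so that $\Psi\ge d^{\epsilon/2}npK_2^{m-1}$. Let $v$ be the direction of one fiber in the box, and take $n_0$ from Lemma 1. At $\lambda=2$, (6) gives $t_{n_0}(v)^2\ge(\epsilon/3)\log d$. Hence $a\gtrsim1$, and therefore $np\lesssim d^{\epsilon/20}$. Define
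$$
\varsigma=\min\Big\{\frac{t_{n_0}(v)^2}{2\log d},m\Big\}\ge\frac\epsilon6,\qquad\gamma_0=\min(\gamma,\tfrac12),\qquad\lambda_0=\frac1{1-\gamma_0},
$$
$$
\phi(\lambda)=\log_d(n_0p)+(m-1)\{1-\lambda(1-\gamma)\}+\varsigma\lambda(\lambda-1).
$$
By (6), $\phi\ge\epsilon-o(1)$ on $[1,\lambda_0]$. This remains true when $\varsigma=m$, because $\phi$ is then increasing and $\phi(1)$ does not involve $\varsigma$.

Let $\lambda_*$ minimize $\phi$ on $[1,\lambda_0]$, and put
$$
\xi_0=\log_d(n_0p)+m-1-\varsigma\lambda_*^2,\qquad 
\xi_1=\log_d(n_0p)+(m-1)\gamma-\varsigma(\lambda_*-1)^2 .
$$
The tangent line of $\phi$ at $\lambda_*$ is $\lambda\xi_1-(\lambda-1)\xi_0$. By optimality of $\lambda_*$, this line is at least $\phi(\lambda_*)$ on $[1,\lambda_0]$. Evaluating it at both endpoints, and using the bounds on $np$ and $\varsigma$, gives
$$
\xi_1\ge\gamma_0\xi_++\epsilon/3,\qquad \xi_+:=\max(\xi_0,0)\le m-1-\epsilon/10. \tag{8}
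$$

Choose $I\in\mathcal I$ of size $n_0$ using the net point nearest to $v$, and let $z=\lfloor\lambda_*\sqrt{2\varsigma\log d}\rfloor$. For $i\in I$ and $\omega$ in the box, the standardized mean in the first copy is at least $\sqrt{2\varsigma\log d}-o(1)$ in absolute value. If observed, such a slot is marked with probability at least $d^{-\varsigma(\lambda_*-1)^2-o(1)}$. For a pure noise slot of $I$, this probability is $d^{-\varsigma\lambda_*^2+o(1)}$, which is polynomially smaller.

If $\gamma\ge1/2$, scan with all $R_{j'}=[d]$. Then $M=d^{\xi_0+o(1)}$, and each $l\in H_j$ has excess at least $d^{\xi_1-o(1)}$. By (8), condition (4) holds, and (7) follows.

If $\gamma<1/2$, choose a noninteger multiple $\kappa$ of $1/T$ in $[\xi_++\epsilon/40,\ \xi_++\epsilon/20]$. Put $h=\lfloor\kappa\rfloor\le m-2$ and $\zeta=1+h-\kappa$. Form a link graph between mode $j$ and another mode $j'$, fixing $h$ further modes at indices of the box.

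An edge with an inactive endpoint has probability at most $d^{\xi_0-1-h+o(1)}\le d^{-\zeta-\epsilon/50}$. For a pair in $H_j\times H_{j'}$, the expected number of marks is at least
$$
d^{\xi_1-o(1)}s^{-1-h}\ge d^{\epsilon/4}s^{-\zeta}.
$$
Its edge probability is thus at least $\frac12\min(1,d^{\epsilon/4}s^{-\zeta})$. Different edges use disjoint slots. Lemma 2 applies with $\delta=\min\{\epsilon/50,\gamma/(2T)\}$ and proves (7).

**Part 2: selection.** Condition on the lists, which have polynomial size. It is overwhelming that no scan in step 2 returns an inactive index.

Suppose $|u_{k,j,l}|\ge\eta=d^{-\epsilon/50}$, and use the sets in (7) for component $k$. Then $M\lesssim nps^{m-1}$. By Assumption 1(ii) and (5), the excess is $\gtrsim np\,a\eta^2s^{m-1}$. By (2), $np\,a^2s^{m-1}\ge d^\epsilon$. Hence (4) holds and $l\in\hat S_j$.

**Part 3: the initial subspaces.** Put $w=\theta s^{m/2}$, and let $A_j$ be the mode-$j$ unfolding of $\mathcal B$. For positive semidefinite $G,G'$, their entrywise product has smallest eigenvalue at least $\lambda_{\min}(G)\min_kG'_{kk}$. Together with Assumption 1, this gives $\operatorname{rank}A_j=r$, $\sigma_r(A_j)\ge cw$ and $\|\mathcal B\|_F=O(w)$.

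We use an elementary perturbation bound. If $M$ has rank $r$ and $P$ holds the top $r$ left singular vectors of $\hat M$, then $\|(I-PP^\top)M\|\le2\|\hat M-M\|$. So the largest angle $\Theta$ between the column spaces of $P$ and $M$ satisfies
$$
\sin\Theta\le2\|\hat M-M\|/\sigma_r(M). \tag{9}
$$

The fibers of $\tilde{\mathcal B}$ are independent, and $\mathbb E\|\tilde B_\omega-B_\omega\|^2\le V$. Every linear functional of unit norm therefore has variance at most $V$. By Chebyshev's and Hoeffding's inequalities, it is overwhelming that denoising returns zero at all zero coordinates, with error at most $4\sqrt V$ at the others.

If the problem is linear and $s^2\le d$, the denoised tensor has squared error $O(s^mV)=o(w^2)$. Thus $\sin\Theta=o(1)$ for each $P_j$.

In the remaining cases, let $b=d$ for a linear problem and $b=r\mu s$ otherwise. Then $|\hat S_j|\le b$. Linearity, or the condition $\Lambda\ge d^\epsilon$, gives
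$$
\Xi:=Vb^{m/2}\le d^{-c}w^2 .
$$
In particular, $np\gtrsim b^{m/2}/s^m\ge b^{-m/2}$. Let $A$ be the unfolding of $\mathcal B$ restricted to $\prod_j\hat S_j$. By Part 2, $\|A-A_j\|_F=o(w)$. Write $\hat A=A+E$ and $\hat A'=A+E'$. Each error is a sum of independent centered terms, one per slot. The expected maximum squared norm of these terms is $\lesssim V/(np)\lesssim\Xi$.

Tropp (2016, Theorem I) shows that independent centered $d_1\times d_2$ matrices $X_e$, with sum $X$, satisfy
$$
(\mathbb E\|X\|^2)^{1/2}\le\big\{C_0\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)\big\}^{1/2}+C_0\big(\mathbb E\max_e\|X_e\|^2\big)^{1/2},
$$
where $C_0=4\{1+2\lceil\log(d_1+d_2)\rceil\}$. For a fixed matrix $F$ with columns $F_c$, this gives
$$
\mathbb E\|EF^\top\|^2\lesssim V\|F\|_F^2+Vb\|F\|^2+\Xi\max_c\|F_c\|^2. \tag{10}
$$
It also gives $\mathbb E\|E'\|^2\lesssim Vb^{m-1}+\Xi$. Applied to the block diagonal matrix formed from the columns of $E'$, it gives $\mathbb E\max_c\|E'_c\|^2\lesssim Vb+\Xi\lesssim\Xi$. Finally, $\mathbb E\|E'\|_F^2\le Vb^m$.

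Using (10) with $F=A$, and conditionally with $F=E'$, we obtain
$$
\mathbb E\|\hat A\hat A'^\top-AA^\top\|^2\lesssim\Xi w^2+\Xi^2 .
$$
Markov's inequality and (9) again give $\sin\Theta=o(1)$, with probability tending to one.

**Part 4: refinement.** By Part 3, $M_j$ has the same column space as $A_j$, and $\sigma_r(M_j)\ge cw$. It has $O(s)$ nonzero coordinates, each a unit-norm functional of $\mathcal B$. The denoising error is therefore $O(\sqrt{sV})$. By (9), $\|(I-\hat P_j\hat P_j^\top)A_j\|_F=O(\sqrt{sV})$.

The bias in step 5 is at most the sum of these quantities over $j$. The projected noise has second moment at most $r^mqV$. This proves the error bound.

It remains to prove selection in a linear problem. Write $M_j=(u_{1,j},\dots,u_{r,j})G$, so that $\sigma_r(G)\ge cw/\sqrt s$. Row $l$ of $M_j$ has norm at least $c\max_k|u_{k,j,l}|\,w/\sqrt s$, and it vanishes if $l\notin S_j$. Since $w^2/(sV)\gtrsim np\,as^{m-1}\ge d^{\epsilon/20}$, denoising keeps every required row and no inactive row. ∎

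### S4 Proof of Proposition 1

Let $W_0$ be the set of vertices on which $X$ depends, so that $\mathbb EX^2=\pi^{|W_0|}$. A slot $(i,\omega)$ has the vertices $(j,\omega_j)$, $j\in[m]$. For a set $A$ of slots, let $W_A$ consist of $W_0$ and all vertices of $A$. Call $A$ *rooted* if each of its connected components meets $W_0$. In that case, $|W_A\setminus W_0|\le(m-1)|A|$.

We use one counting bound repeatedly. Give each slot of subject $i$ a weight $z_i\ge0$, and weight a set of slots by the product. Consider sets of $c$ slots that have $u$ vertices outside $W_0$, drawn from a pool of $N$ vertices. Their total weight is at most
$$
N^u\Big\{(c+1)^m\sum_iz_i\Big\}^c. \tag{11}
$$
To see this, choose the vertices first, and note that $W_A$ has at most $c+1$ vertices in each mode.

By truncating its summands, we may assume that $g$ is bounded, here and in Section S5.

**Step 1: an exact expansion.** Let $\nabla_eg$ be the difference between $g$ with slot $e$ set to $y_e$ and $g$ with that slot set to $*$. Put $\nabla_A=\prod_{e\in A}\nabla_e$. Then $\nabla_Ag=0$ for $|A|>D$. Averaging over one slot gives
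$$
\mathbb E_{Z_e}g=g|_{Z_e=*}+p\int\nabla_eg\ L_{i,\tau_\omega}(y_e)\,dP_0(y_e). \tag{12}
$$
For a labeling $\eta\in\{0,\pm1\}^{W_A}$, let $L_\eta(y_A)$ be the product of the densities of the slots of $A$. Define
$$
F_A(y_A,\eta)=\mathbb E[\nabla_Ag\mid\tau_{W_A}=\eta].
$$
Let $S$ be the set of vertices with nonzero labels. Define $G_A(y_A)$ by the same expectation, after setting to $*$ every slot outside $A$ that meets $W_A$ and has all its vertices in $W_A\cup S$. Each remaining slot either avoids $W_A$, or has a zero label outside $W_A$. Therefore $G_A$ does not depend on $\eta$.

For rooted $A$, we claim that
$$
F_A(y_A,\eta)=\sum_{C\supseteq A\ \rm rooted}p^{|C\setminus A|}\int G_C(y_C)\,k_{A,C}(y_C,\eta)\,dP_0(y_{C\setminus A}), \tag{13}
$$
where
$$
k_{A,C}(y_C,\eta)=\pi^{|W_C\setminus W_A|}\operatorname*{ave}_{\eta'\in\{\pm1\}^{W_C\setminus W_A}}L_{(\eta,\eta')}(y_{C\setminus A}).
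$$

To prove this, fix $\tau$. Let $\mathcal J$ be the set of slots outside $A$ whose vertices all lie in $W_A\cup S$. Apply (12) to every slot of $\mathcal J$. This gives a sum over sets $B\subseteq\mathcal J$ of differentiated slots, with the rest of $\mathcal J$ set to $*$.

Group the terms by the largest rooted subset $C$ of $A\cup B$. A given rooted $C\supseteq A$ occurs exactly when $W_C\setminus W_A\subseteq S$. For this $C$, the set $B\setminus C$ ranges over all subsets of the slots of $\mathcal J$ that avoid $W_C$. Summing over these subsets restores those slots, by (12). Since $W_A\cup S=W_C\cup S$, the slots still set to $*$ are exactly those in the definition of $G_C$. Averaging over the labels proves (13).

**Step 2: inversion at the most likely labeling.** Define
$$
w_A=\max_\eta\pi^{\|\eta\|_0}L_\eta(y_A),\qquad 
h_A=\pi^{|W_A|}\prod_{e=(i,\omega)\in A}H_i(y_e),\qquad 
\beta_A=\min(w_A,h_A).
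$$
The zero labeling shows that $w_A\ge1$. Let $F_A^*$ and $k^*_{A,C}$ denote the values at a labeling attaining $w_A$, with ties broken in a fixed order. The definitions give $w_Ak^*_{A,C}\le w_C$ and $h_Ak^*_{A,C}\le h_C$. Hence $\beta_Ak^*_{A,C}\le\beta_C$.

Put $\bar G_A=p^{|A|}\int|G_A|\beta_A\,dP_0$ and $\bar F_A=p^{|A|}\int|F_A^*|\beta_A\,dP_0$. All sums below are over rooted sets of size at most $D$. The term $C=A$ in (13) is $G_A$, so
$$
\bar G_A\le\bar F_A+\sum_{C\supsetneq A}\bar G_C .
$$
Also, $\mathbb EgX=\pi^{|W_0|}\operatorname{ave}_{\eta\in\{\pm1\}^{W_0}}X(\eta)F_\emptyset(\eta)$. Thus (13) gives $|\mathbb EgX|\le\sum_A\bar G_A$.

At most $(|A|+1)^{|A|}$ strictly increasing chains end at $A$, because a chain is determined by the position at which each slot first appears. Iterating the recursion yields
$$
|\mathbb EgX|\le\sum_A(|A|+1)^{|A|}\bar F_A. \tag{14}
$$

**Step 3: the fractional moment.** A function $g_0$ of one slot satisfies
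$$
\mathrm{Var}(g_0\mid\tau)\ge p(1-p)\int(\nabla_eg_0)^2L_{i,\tau_\omega}\,dP_0 .
$$
Apply this inequality in each coordinate of each Hoeffding component $g^{=A}$ of $g$, conditionally on $\tau$. Since $\nabla_Ag^{=A}=\mathbb E[\nabla_Ag\mid\tau]$, Jensen's inequality gives
$$
\mathbb Eg^2\ge\sum_A(p/2)^{|A|}\sum_\eta P(\tau_{W_A}=\eta)\int F_A^2L_\eta\,dP_0
\ \ge\ \sum_A\frac{p^{|A|}}{2^{|A|+|W_A|}}\int (F_A^*)^2w_A\,dP_0 .
$$
By (14) and Cauchy–Schwarz,
$$
\frac{(\mathbb EgX)^2}{\mathbb Eg^2}\le\sum_A(|A|+1)^{2|A|}\,2^{|A|+|W_A|}\,p^{|A|}\int\frac{\beta_A^2}{w_A}\,dP_0 .
$$
For every $\lambda\in[1,2]$,
$$
\beta_A^2/w_A\le h_A^\lambda w_A^{1-\lambda}\le h_A^\lambda .
$$

The empty set contributes $2^{|W_0|}\pi^{2|W_0|}$. For sets of $c\ge1$ slots, use (11) with $N=md$, $u\le(m-1)c$ and $z_i=p\int H_i^\lambda dP_0$. Since $d\pi^\lambda\le K_\lambda$, these sets contribute at most $\pi^{\lambda|W_0|}\Delta^c$, provided $C_m$ is large enough. Summing over $c$ and dividing by $\pi^{|W_0|}$ completes the proof. ∎

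### S5 Proof of Theorem 2

Scale the data so that $\sigma=1$, and put $t_i=\theta v^\top x_i$. Call the signal *weak* if $a\le(\mu\log d)^{-2}$. In that case all $|t_i|\le1$.

**Part (a), signal not weak.** We have $p\le\Psi\lesssim d^{-\epsilon}$. For Gaussian noise, $\int H_i^\lambda dP_0\le3\exp\{\lambda(\lambda-1)t_i^2/2\}$. Proposition 1, at the minimizing $\lambda$, proves the claim.

**Part (a), weak signal.** We use a dual certificate in the manner of Sohn and Wein (2025). Let $Q$ be the law of the data when $\mathcal B=0$. The likelihood ratio of a slot is $1+\ell_e$, where
$$
\ell_e=1\{\tau_\omega\ne0\}(\ell_e^++\tau_\omega\ell_e^-).
$$
The functions $\ell_e^\pm$ vanish at $*$. At an observed value $y$,
$$
\ell_e^+=e^{-t_i^2/2}\cosh(t_iy)-1,\qquad \ell_e^-=e^{-t_i^2/2}\sinh(t_iy).
$$
Under $Q$ they are centered and orthogonal. Their second moments are $p(\cosh t_i^2-1)\lesssim pa^2$ and $p\sinh t_i^2\lesssim pa$, respectively.

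Let $\psi_C=\mathbb E_\tau[X\prod_{e\in C}\ell_e]$. Expand $\prod_e(1+\ell_e)$, and group the terms by their largest rooted subset $C$. The remaining factors sum to the likelihood ratio with $\tau_{W_C}=0$. Therefore
$$
\mathbb EgX=\sum_{C\ \rm rooted}\mathbb E[g\psi_C\mid\tau_{W_C}=0].
$$
Terms with $|C|>D$ vanish, since $\psi_C$ is centered under $Q$ in each of its slots. For the same reason, the variables $\psi_C1\{\tau_{W_C}=0\}$ are orthogonal. Hence
$$
(\mathbb EgX)^2\le\mathbb Eg^2\sum_{C\ {\rm rooted},\,|C|\le D}(1-\pi)^{-|W_C|}\,\mathbb E_Q\psi_C^2 .
$$

The function $\psi_C$ is $\pi^{|W_C|}$ times a sum of orthogonal products $\prod_{e\in O}\ell_e^-\prod_{e\in C\setminus O}\ell_e^+$. In each product, every vertex outside $W_0$ has even degree in $O$. So $O$ covers at most $m|O|/2$ such vertices. When $C$ is explored from $W_0$, each other slot introduces at most $m-1$ vertices. Thus
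$$
|W_C\setminus W_0|\le m|O|/2+(m-1)|C\setminus O|.
$$
Count as in (11), with two types of slots. By (2), both $np\,aK_2^{m/2}$ and $np\,a^2K_2^{m-1}$ are at most $\Gamma$. The sum over $C$ is therefore at most
$$
2^m\pi^{2|W_0|}\sum_{c\ge0}\{(\log d)^{O(1)}D^m\Gamma\}^c=O(\pi^{2|W_0|}).
$$
So $\mathrm{Corr}_D^2(X)=O(\pi)$.

**Part (b).** The event $|S|>2ms$ has probability $e^{-\Omega(s)}=o(\mathbb EX^2)$, so it is negligible by Cauchy–Schwarz. Condition on $S$, with $W_0\subseteq S$ and $|S|\le2ms$. Condition also on all slots not contained in $S$. The labels in $S$ are independent uniform signs.

For each remaining slot, write its law as $P_{e,\tau}=Q_e+\nu_{e,\tau}$. Take $Q_e$ to be its law under $\mathcal B=0$ if the signal is weak, and the point mass at $*$ otherwise. In the latter case, $\Lambda\le d^{-\epsilon}$ implies $p\le1/2$. The divergence $\chi^2(Q_e\|P_{e,\tau})$ equals $p(e^{t_i^2}-1)$ or $p/(1-p)$, respectively. In both cases it is $\lesssim pa$.

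Expanding the product measure gives
$$
\mathbb EgX=\sum_{|B|\le D}T_B,\qquad T_B=\mathbb E_\tau X\int g\,d(\nu_\tau^{B}\otimes Q^{B^c}).
$$
The integral is a function of the signs $\tau_\omega$ of the slots of $B$. So $T_B=0$ unless some product of these signs is identically equal to $X$. Let $\iota(B)$ indicate that such a product exists, and write $\iota(B)=\sum_{A\subseteq B}c_A$ by Möbius inversion.

Then $c_\emptyset=0$ and $|c_A|\le2^{|A|}$. Also $c_A=0$ if a vertex outside $W_0$ lies in exactly one slot of $A$, because that slot does not affect $\iota$ on subsets of $A$. Summing over $B\supseteq A$ yields
$$
\mathbb EgX=\mathbb E\Big[gX\sum_{1\le|A|\le D}c_A\prod_{e\in A}\Big(1-\frac{dQ_e}{dP_{e,\tau}}\Big)\Big].
$$
Given $\tau$, the products are orthogonal. Apply Cauchy–Schwarz and (11), with $N=2ms$ and $u\le m|A|/2$. The conditional squared correlation is at most $\sum_{c\ge1}\{(\log d)^{O(1)}D^m\Lambda\}^c=o(1)$. Averaging over the conditioning completes the proof. ∎

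### S6 Proof of Theorem 3

Cut each mode into $d'=\lfloor d/b\rfloor$ bins of length $b$, ignoring the remainder. Treat each pair consisting of a subject and an offset in $[b]^m$ as a new subject. This gives independent slots on $[d']^m$, with $nb^m$ subjects and each covariate repeated $b^m$ times.

For the lower bound, take $b=\lceil2s/f\rceil$ and use (3) with one label per bin, keeping $\pi=s/d$. With probability tending to one, the coefficient satisfies Assumption 1 and has at most $\mu f$ pieces per mode. The binned data follow the model of Theorem 2 exactly. Their indices are within constant factors of $\Gamma_f$ and $\Lambda_f$, so the bounds of Section S5 give the claim.

For the upper bound, Theorem 1 applies directly if $\gamma'=\gamma$. Otherwise, take $b=\lceil sd^{-\delta}/f\rceil$ with $\delta>0$ small, and put $s'=s/b$. The binned indices differ from $\Gamma_f$ and $\Lambda_f$ by factors $d^{O(\delta)}$, so both remain polynomially large. Inequality (6) holds for the repeated design, with $n_0b^m$ in place of $n_0$.

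Call a bin *pure* if all $r$ factors are constant on it. Each mode has $O(s')$ active bins, of which only $O(s'd^{-\delta})$ are impure. Let $\bar{\mathcal B}$ be the tensor of bin averages. It satisfies Assumption 1(i) and (iii) with a larger $\mu$, and it satisfies (ii) at entries whose bins are all pure. At those entries, every slot has mean exactly $\bar B_\omega^\top x_i$. Slots in an inactive bin are pure noise.

Run Algorithm 1 on the binned data. Parts 1 and 2 of Section S3 use the slot means only on the box and on the tested slice through it. Elsewhere they need only independent Gaussian slots, with mean zero in inactive bins. They therefore apply with the sets $H_j$ and the tested indices restricted to pure bins.

The impure bins that may be missed carry a fraction $O(d^{-\delta})$ of $\|\bar{\mathcal B}\|_F^2$. So the bound $\|A-A_j\|_F=o(w)$ in Part 3 still holds. The estimate $\tilde{\mathcal B}$ is unbiased for $\bar{\mathcal B}$ and obeys the same moment bounds. Parts 3 and 4 thus estimate $\bar{\mathcal B}$ with polynomially small relative error.

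Finally, extend the estimate as a constant on each product of bins, and by zero on the remainder. This adds a relative error $O(d^{-\delta/2})$. ∎
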